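# Length and Complexity of Halpern–Pearl Explanations over Few Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how Halpern and Pearl's explanations depend on the number of contexts that an agent considers possible. We work with finite recursive causal models, explicitly listed contexts, and the original definition of weak cause. We show that an explanation relative to $k$ contexts has at most $k$ conjuncts, and that this is tight for every $k\ge2$. The reason is that the sets of variables that are not weak causes are closed under union, and we prove that this is essentially their only law.

We then refine the complexity classification of Eiter and Lukasiewicz. For every fixed $k\ge 2$, explanation existence drops from $\Sigma_3^P$-complete to $\mathrm P_\parallel^{\Sigma_2^P}$-complete, and recognizing partial explanations is complete for level $2k-2$ of the Boolean hierarchy over $\Sigma_2^P$. If, in addition, the agent knows the values of at most a fixed number $r$ of the candidate variables, then explanation existence is complete for level $2\rho(k,r)+1$, where $\rho(k,r)$ is an extremal number for colorings of the subsets of an $r$-set. For three contexts, this is level $2\lfloor r^2/3\rfloor+2r+1$. For binary models, these results hold with NP in place of $\Sigma_2^P$. Under the updated definition of weak cause, in contrast, two contexts already allow arbitrarily long explanations and make explanation existence $\Sigma_3^P$-complete, even for binary models.

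## 1 INTRODUCTION

What counts as an explanation depends on what is already known. In the structural-model approach of Halpern and Pearl [9, 10], an agent's knowledge is a set of contexts. An explanation is a minimal conjunction that the agent does not know to be true, but that is a weak cause in every context where it is true.

Eiter and Lukasiewicz [6] determined the complexity of this notion. In particular, deciding whether an explanation exists is $\Sigma_3^P$-complete. Their reduction uses $2l+3$ contexts for a formula with $l$ outermost variables, whereas the standard examples involve only a handful of contexts. There is a similar contrast in length. Under the original definition, an actual cause, which refers to one context, is always a single conjunct [5, 11]. An explanation can be much longer, as the following variant of Halpern and Pearl's arsonist story shows.

**Example 1.1 (accomplices)** Each of $n$ arsonists may drop a match ($A_i=1$), and lightning may strike ($L=1$). The context determines these variables. The small fires join ($G=1$) iff all matches are dropped, and the forest burns down ($B=1$) iff $G=1$ or $L=1$. The agent considers $n+1$ contexts possible. In $u_0$, all arsonists act and there is no lightning. In $u_i$, all but the $i$-th act, and lightning strikes. Then $A_1=1\wedge\dots\wedge A_n=1$ is an explanation of $B=1$.

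The example spends one context on each conjunct. Is this unavoidable? More generally, how do the length and the complexity of explanations depend on the number of contexts? To our knowledge, this question has not been considered. Our answers are as follows, where all but the last concern the original definition of weak cause.

- We characterize which families of sets of variables can be the weak causes of an event. It follows that an explanation relative to $k$ contexts has at most $k$ conjuncts, which is tight for all $k\ge 2$.

- For every fixed $k\ge2$, we determine the complexity of the five decision problems that [6] studies for listed contexts. Four of them become easier, unless the polynomial hierarchy collapses. We also classify explanation existence for polylogarithmically many contexts.

- We determine the exact complexity of explanation existence for every fixed number $k\ge2$ of contexts and every fixed number $r\ge0$ of candidate variables whose values the agent knows. We do the same for fixed $r$ and arbitrarily many contexts.

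- We show that under the updated definition of weak cause, two contexts bound neither the length of explanations nor the complexity of explanation existence below $\Sigma_3^P$.

Three proofs are deferred to Appendix A.

## 2 PRELIMINARIES

We follow the notation of [6]. Every variable $A$ has a finite domain $D(A)$. For a set of variables $S$, we write $D(S)$ for the set of its value assignments, $s|T$ for the restriction of $s$ to $T$, and $st$ for the union of assignments to disjoint sets. We write $[k]$ for $\{1,\dots,k\}$.

### 2.1 CAUSAL MODELS

A *causal model* $M=(U,V,F)$ has finite sets $U$ and $V$ of exogenous and endogenous variables. For each $A\in V$, a function $F_A$ computes $A$ from its parents. All models are *recursive*, that is, the parent relation is acyclic. Functions are given in a form that can be evaluated in polynomial time, say by circuits. A model is *binary* iff every endogenous variable has two values.

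A *context* $u\in D(U)$ determines a value $S(u)$ for every $S\subseteq V$. An *event* $\phi$ is a Boolean combination of *primitive events* $A=a$ with $A\in V$. We write $\phi(u)$ if $\phi$ holds under $u$. We write $\phi_s(u)$ if it holds under $u$ once the functions of the variables in $S$ are replaced by the constants $s$.

### 2.2 CAUSALITY

Under the original definition [9], $S=s$ is a *weak cause* of $\phi$ under $u$ iff:

**AC1.** $S(u)=s$ and $\phi(u)$.

**AC2.** There are $W\subseteq V\setminus S$, $w\in D(W)$, and $\bar s\in D(S)$ such that

- (a) $\neg\phi_{\bar sw}(u)$, and
- (b) $\phi_{swz}(u)$ for every $Z\subseteq V\setminus(S\cup W)$, where $z=Z(u)$.

We call $(W,w,\bar s)$ a *witness*, and say that the variables in $Z$ are *reset*. An *actual cause* is a minimal weak cause. The *updated* definition [10] requires (b) also with $w|W'$ in place of $w$, for every $W'\subseteq W$. It is used only where we say so.

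Call $S$ *idle* under $u$ iff $S=S(u)$ is not a weak cause of $\phi$ under $u$. The empty set is idle, since (a) and (b) contradict each other for it.

**Theorem 2.1 (see [5])** *Deciding whether $S=s$ is a weak cause of $\phi$ under $u$ is $\Sigma_2^P$-complete, and NP-complete for binary models.*

### 2.3 EXPLANATION

The conjunction $S=s$ is an *explanation* of $\phi$ relative to a set of contexts $\mathcal C$ iff:

**EX1.** $\phi$ holds in all contexts of $\mathcal C$.

**EX2.** $S=s$ is a weak cause of $\phi$ in all contexts of $\mathcal C$ in which it is true.

**EX3.** No proper subconjunction of $S=s$ satisfies EX2.

**EX4.** $S=s$ is true in some context of $\mathcal C$ and false in another.

Its *length* is $|S|$. A variable is *known* iff it has the same value in all contexts of $\mathcal C$, and *unknown* otherwise.

**Example 2.1 (accomplices continued)** The conjunction in Example 1.1 is true only in $u_0$, where it is a weak cause with $W=\emptyset$. A proper subconjunction omits some $A_i$, and so is true in $u_i$. A witness under $u_i$ cannot fix $B$, and by (a) it must fix $L$ to $0$. It then either fixes $G$ to $0$, or allows $G$ to be reset to $0$. Both violate (b). Hence EX3 holds.

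### 2.4 PARTIAL EXPLANATION

Assume EX1, and let $P$ be a probability function on $\mathcal C$. Let $\mathcal C^*$ consist of the contexts of $\mathcal C$ in which $S=s$ is false or is a weak cause of $\phi$. If $S=s$ is an explanation relative to some subset of $\mathcal C$, then $\mathcal C^*$ is the largest such subset [6, Lemma 4.3].

We call $S=s$ an *$\alpha$-partial explanation* iff it is an explanation relative to $\mathcal C^*$ and $P(\mathcal C^*\mid S=s)\ge\alpha$. It is a *partial explanation* iff this holds for some $\alpha>0$.

### 2.5 COMPLEXITY CLASSES

For $\mathcal K\in\{\mathrm{NP},\Sigma_2^P\}$, the class $\mathrm P^{\mathcal K}_\parallel$ is polynomial time with one round of parallel queries to $\mathcal K$.

A language $L$ is in $\mathrm{BH}_m(\mathcal K)$, the $m$-th level of the *Boolean hierarchy* over $\mathcal K$, iff there are $L_1\supseteq\dots\supseteq L_m$ in $\mathcal K$ such that $L$ consists of the strings that lie in an odd number of the $L_i$ [2, 13]. Thus $\mathrm{BH}_1(\mathcal K)=\mathcal K$, $\mathrm{BH}_2(\mathrm{NP})=\mathrm D^P$, and $\mathrm{BH}_2(\Sigma_2^P)=\mathrm D_2^P$. All levels lie in $\mathrm P^{\mathcal K}_\parallel$. They are distinct unless the polynomial hierarchy collapses, by Kadin's theorem [12], whose proof relativizes.

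Following the guess-and-check model of [3], let $\beta_p\mathrm D_2^P$ be the class of languages
$$\{z:\ (z,y)\in D\text{ for some }y\in\{0,1\}^{d\lceil\log|z|\rceil^p}\},$$
where $D\in \mathrm D_2^P$ and $d$ is a constant. The class $\beta_p\mathrm D^P$ is defined likewise. Logarithms are binary, and completeness refers to polynomial-time many-one reductions.

## 3 OVERVIEW OF RESULTS

### 3.1 PROBLEM STATEMENTS

Each instance contains a model $M$, an event $\phi$, a list of contexts $\mathcal C$, and a set $X\subseteq V$ of *candidates*. The problems are those of [6].

**Explanation:** Given also $x\in D(X)$, is $X=x$ an explanation?

**Explanation Existence:** Is there an explanation $S=s$ with $S\subseteq X$?

**Partial Explanation** and **$\alpha$-Partial Explanation:** Given also $x$ and $P$ (and $\alpha$), is $X=x$ a partial ($\alpha$-partial) explanation?

**$\alpha$-Partial Explanation Existence:** Given also $P$ and $\alpha$, is there an $\alpha$-partial explanation $S=s$ with $S\subseteq X$?

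Throughout, $k$ bounds the number of contexts, $r$ bounds the number of known candidates, and $n=|X|$.

### 3.2 MAIN RESULTS

An explanation relative to $k$ contexts has length at most $k$ (Theorem 4.5). For $n\ge k\ge2$, the largest possible number of explanations lies between $\lfloor n/k\rfloor^k$ and $k(en/k)^k$ (Theorem 4.6). Table 1 shows the consequences for complexity.

**Table 1: Complexity with at most $k$ contexts, for fixed $k\ge2$ (all entries are completeness results)**

| Problem | any $\mathcal C$, general case [6] | $k$ contexts, general case | $k$ contexts, binary case |
|---|---|---|---|
| Explanation | $\mathrm D_2^P$ | $\mathrm D_2^P$ | $\mathrm D^P$ |
| Explanation Existence | $\Sigma_3^P$ | $\mathrm P_\parallel^{\Sigma_2^P}$ | $\mathrm P_\parallel^{\mathrm{NP}}$ |
| $\alpha$-Partial Explanation Existence | $\Sigma_3^P$ | $\mathrm P_\parallel^{\Sigma_2^P}$ | $\mathrm P_\parallel^{\mathrm{NP}}$ |
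| Partial Explanation | $\mathrm P_\parallel^{\Sigma_2^P}$ | $\mathrm{BH}_{2k-2}(\Sigma_2^P)$ | $\mathrm{BH}_{2k-2}(\mathrm{NP})$ |
| $\alpha$-Partial Explanation | $\mathrm P_\parallel^{\Sigma_2^P}$ | $\mathrm{BH}_{2k-2}(\Sigma_2^P)$ | $\mathrm{BH}_{2k-2}(\mathrm{NP})$ |

The first row is essentially contained in [6], whose hardness proof uses two contexts. For partial explanations, each additional context costs exactly two levels. For Explanation Existence, each context is worth about $\log n$ bits of the outermost existential quantifier. In particular, with $(\log n)^p$ contexts, the problem is complete for $\beta_{p+1}\mathrm D_2^P$ (Theorem 4.9).

### 3.3 KNOWN VARIABLES

Eiter and Lukasiewicz trace the hardness of Explanation Existence to a conflict between EX3 and EX4: minimizing a conjunction may leave only known variables. We measure this conflict exactly.

Let $c$ color the nonempty subsets of $[r]$ with colors from $[k]$. Call a nonempty $T\subseteq[r]$ *regular* for $c$ iff:

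**R1.** $T$ is not a union of proper subsets that all have the same color.

**R2.** There is an injection $\iota\colon T\to[k]$ such that, for each $t\in T$, no subset of $T$ that contains $t$ has color $\iota(t)$.

Let $\rho(k,r)$ be the largest number of regular sets of such a coloring.

**Proposition 3.1** *Let $k\ge2$ and $r\ge0$.*

*(a) $\lfloor r/(k-1)\rfloor^{k-1}\le\rho(k,r)\le\sum_{i=1}^{k-1}\binom ri$.*

*(b) $\rho(2,r)=r$ and $\rho(3,r)=r+\lfloor r^2/3\rfloor$.*

*(c) $\rho(k,r)=2^r-1$ holds if $k\ge\binom r{\lceil r/2\rceil}+r$, and only if $k\ge\binom r{\lceil r/2\rceil}$.*

**Table 2: Explanation Existence with at most $r$ known candidates, for fixed $r\ge0$**

| contexts | level of the Boolean hierarchy for which the problem is complete |
|---|---|
| at most $2$ | $2r+1$ |
| at most $3$ | $2\lfloor r^2/3\rfloor+2r+1$ |
| at most $k$ (fixed, $k\ge2$) | $2\rho(k,r)+1$ |
| any number | $2^{r+1}-1$ |

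The hierarchy in Table 2 is over $\Sigma_2^P$ in the general case and over NP in the binary case. For fixed $k$, the level grows as $r^{k-1}$. It reaches its maximum only when there are exponentially many contexts in terms of $r$.

### 3.4 THE UPDATED DEFINITION

Deciding whether a single conjunct is a cause is $\Sigma_2^P$-complete under both definitions [1, 5]. Explanations separate them. With two contexts, Explanation Existence is $\mathrm P_\parallel^{\Sigma_2^P}$-complete under the original definition, but $\Sigma_3^P$-complete under the updated one (Theorem 4.14). For binary models, the classes are $\mathrm P_\parallel^{\mathrm{NP}}$ and $\Sigma_3^P$.

### 3.5 IMPLICATIONS FOR COMPUTATION

For fixed $k$, all explanations can be listed in polynomial time after one round of $O(n^k)$ weak cause tests. For binary models, each test is one call to a SAT solver. The $\Sigma_3^P$-hardness of [6] thus needs both an unbounded number of contexts and an unbounded number of known candidates, unless the polynomial hierarchy collapses.

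## 4 DERIVATION OF RESULTS

We assume EX1, which can be checked in polynomial time. We write $\mathcal C=\{u_1,\dots,u_k\}$, refer to contexts by their indices, and let $x_j=X(u_j)$. The set of known candidates is denoted by $K$.

A *QBF* is a formula $\exists a\forall b\,\gamma$, where $a$ and $b$ are tuples of variables and $\gamma$ is propositional, possibly with further free variables. We give the complexity proofs for the general case. For the binary case, take $b$ to be empty and read NP for $\Sigma_2^P$.

### 4.1 LENGTH OF EXPLANATIONS

Call $S=s$ *adequate* iff it is true in some context, and $S$ is idle in no context in which $S=s$ is true. The explanations are exactly the minimal adequate conjunctions that contain an unknown variable. Call $T\subseteq K$ *settled* iff it is idle in no context, that is, iff $T$ with its known values is adequate.

**Lemma 4.1** *An explanation contains no settled set. Every adequate conjunction that contains no settled set has a subconjunction that is an explanation.*

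**Proof.** An explanation contains an unknown variable, so a settled subset would be proper and would violate EX3. For the second claim, take a minimal adequate subconjunction. Its set of variables is not settled, and hence contains an unknown variable. $\square$

The next lemma adapts the splitting argument by which actual causes were shown to be single conjuncts [5, 11].

**Lemma 4.2** *If $S$ and $T$ are idle under $u$, then so is $S\cup T$.*

**Proof.** Let $R=T\setminus S$, $s=S(u)$, and $v=R(u)$. Suppose that $S\cup T$ is not idle, with witness $(W,w,\bar s\bar v)$, where $\bar s\in D(S)$ and $\bar v\in D(R)$.

The triple $(W\cup R,\,w\bar v,\,\bar s)$ satisfies AC2(a) for $S$. As $S$ is idle, it violates AC2(b). So some $Z\subseteq V\setminus(S\cup T\cup W)$ with $z=Z(u)$ satisfies $\neg\phi_{s\bar vwz}(u)$.

Now let $W'=W\cup Z\cup(S\setminus T)$, with the values given by $w$, $z$, and $s$. Let $\bar t\in D(T)$ agree with $\bar v$ on $R$ and with $s$ on $S\cap T$. Then AC2(a) holds for $T$, since the resulting intervention is $s\bar vwz$. Each intervention in AC2(b) for $T$ has the form $svwzz'$, where $z$ and $z'$ are actual values of variables outside $S\cup T\cup W$. It makes $\phi$ true, by AC2(b) for $S\cup T$. So $T$ is not idle, a contradiction. $\square$

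A *pattern* is a tuple $I=(I_1,\dots,I_k)$ of families of subsets of $X$, each of which contains $\emptyset$ and is closed under union. By Lemma 4.2, the sets that are idle under $u_1,\dots,u_k$ form a pattern, which we call the pattern of the model. Once $x_1,\dots,x_k$ are fixed, EX2–EX4 depend only on this pattern. We may therefore apply all our notions to arbitrary patterns, reading "$S$ is idle in context $j$" as $S\in I_j$.

We next show how to prescribe the pattern of a model. A *rule* is a triple $(j,A,\Gamma)$, where $j\in[k]$, $A\in X$, and $\Gamma(Q)$ is a QBF whose free variables $q_{A'}$, for $A'\in X$, encode a set $Q\subseteq X$. The rule *fires on $S$ in context $j$* iff
$$A\in S\subseteq Q\quad\text{for some $Q$ such that $\Gamma(Q)$ is valid.}$$
It never fires in other contexts. For a set $Q_0$, we write $(j,A,Q_0)$ for the rule whose formula says $Q=Q_0$.

**Lemma 4.3** *Given a set $X$ of binary variables, values $x_1,\dots,x_k\in D(X)$, and a list of rules, one can construct in polynomial time a model, distinct contexts $u_1,\dots,u_k$, and a primitive event $\phi$ such that, for all $j$:*

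*(i) $\phi(u_j)$ and $X(u_j)=x_j$;*

*(ii) $S\subseteq X$ is idle under $u_j$ iff no rule fires on $S$ in context $j$.*

*If no rule has universally quantified variables, then the model is binary.*

The proof is in Appendix A.1. It follows that Lemma 4.2 and the idleness of $\emptyset$ are the only constraints on weak causes.

**Theorem 4.4** *Let $X$ be a set of binary variables and $x_1,\dots,x_k\in D(X)$. Families $I_1,\dots,I_k$ are the families of idle subsets of $X$, for some model, event, and contexts satisfying (i), iff they form a pattern. The model can be taken to be binary.*

**Proof.** Necessity is Lemma 4.2. Conversely, let $I$ be a pattern and $Q\notin I_j$. The union of all members of $I_j$ inside $Q$ belongs to $I_j$, so it misses some $A\in Q$. The rule $(j,A,Q)$ fires on $Q$ and on no member of $I_j$. Apply Lemma 4.3 to these rules, for all $j$ and all $Q\notin I_j$. $\square$

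**Theorem 4.5** *In every pattern with $k$ contexts, and hence in every model, explanations and partial explanations have length at most $k$. An explanation without known variables has length at most $k-1$.*

**Proof.** Let $S=s$ be a minimal adequate conjunction. For each $A\in S$, choose a context $\iota(A)$ in which the restriction of $S=s$ to $S\setminus\{A\}$ is true and $S\setminus\{A\}$ is idle.

We claim that $\iota$ is injective. Suppose that $\iota(A)=\iota(A')=j$ with $A\ne A'$. Since $S$ is the union of $S\setminus\{A\}$ and $S\setminus\{A'\}$, the conjunction $S=s$ is true in $j$, and $S\in I_j$. This contradicts adequacy. Hence $|S|\le k$. The bound carries over to partial explanations, which are explanations relative to a subset of the contexts.

If $|S|=k$, then $\iota$ is onto, so $S=s$ is true in some context $\iota(A)$. The variable $A$ has the value $s(A)$ there, and also in each context $\iota(A')$ with $A'\neq A$. So $A$ is known. $\square$

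For $k=1$, the first part of the proof says that actual causes are single conjuncts. Example 1.1 shows that the bound $k-1$ is tight. The bound $k$ is tight by the next result.

**Theorem 4.6** *Let $n\ge k\ge2$. With $k$ contexts, there are at most $k(en/k)^k$ explanations over $n$ candidates. Some binary model has $\lfloor n/k\rfloor^k$ of them, all of length $k$.*

**Proof.** An explanation is determined by its set of variables and one context in which it is true. The upper bound follows from Theorem 4.5 and $\sum_{i\le k}\binom ni\le(en/k)^k$.

For the lower bound, take disjoint blocks $X_1,\dots,X_k\subseteq X$ of size $\lfloor n/k\rfloor$. All candidates are $0$ in all contexts, except that those in $X_k$ are $1$ in context $k$. Use the rules $(j,A,X)$ for $j<k$ and $A\in X_j$.

Every set is idle in context $k$, so an adequate conjunction is false there. Hence a conjunction is adequate iff all its values are $0$ and it meets all $k$ blocks. The minimal ones contain one variable from each block, and the variable from $X_k$ is unknown. $\square$

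### 4.2 EXPLANATION EXISTENCE

**Lemma 4.7** *Let $k\ge2$ and $\ell\ge0$, and let $\Psi(y)$ and $\Phi(y)$ be QBFs with $(k-1)\ell$ free variables $y$. In time polynomial in $k$, $2^\ell$, and the size of the formulas, one can construct an instance with $k$ contexts and $(k-1)2^\ell+1$ candidates whose explanations correspond one-to-one to the values $y$ for which $\Psi(y)$ is valid and $\Phi(y)$ is not.*

**Proof.** Let $X=K\cup\{H\}$, where $K$ consists of blocks $K_1,\dots,K_{k-1}$ of size $2^\ell$. All candidates are $0$ in all contexts, except that $H=1$ in context $k$. A value $y$ encodes a set $T_y$ with one element from each block. Apply Lemma 4.3 to the following rules, put into prenex form:
$$\begin{aligned}
&\big(j,\,A,\,\exists y\,(Q=T_y\cup\{H\}\wedge\Psi(y))\big)&&\text{for } j<k,\ A\in K_j,\\
&\big(k,\,A,\,\exists y\,(Q=T_y\wedge\Phi(y))\big)&&\text{for } A\in K.
\end{aligned}$$
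Sets containing $H$ are idle in context $k$. So an adequate conjunction has only the value $0$, and is true in all contexts $j<k$. It therefore meets every block and lies inside some $T_y\cup\{H\}$. Its set of variables is thus $T_y$ or $T_y\cup\{H\}$.

The latter is adequate iff $\Psi(y)$ is valid. The former is adequate iff both $\Psi(y)$ and $\Phi(y)$ are valid. Hence the explanations are the sets $T_y\cup\{H\}$, with values $0$, for which $\Psi(y)$ is valid and $\Phi(y)$ is not. $\square$

**Theorem 4.8** *Fix $k\ge2$. With at most $k$ contexts, Explanation is $\mathrm D_2^P$-complete, and Explanation Existence and $\alpha$-Partial Explanation Existence are $\mathrm P_\parallel^{\Sigma_2^P}$-complete. For binary models, the classes are $\mathrm D^P$ and $\mathrm P_\parallel^{\mathrm{NP}}$.*

**Proof.** Explanation is in $\mathrm D_2^P$ by [6, Theorem 4.1]. It is hard by Lemma 4.7 with two contexts and $\ell=0$.

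For the existence problems, ask in parallel which sets of at most $k$ candidates are idle in which contexts. By Theorem 4.5, the answers determine all explanations and all $\alpha$-partial explanations in polynomial time.

For hardness, we use the following problem, which is complete for $\mathrm P_\parallel^{\Sigma_2^P}$ ([14]; see also the proof of Theorem 4.4 in [6]). Given closed QBFs $\Phi_1,\dots,\Phi_{2m}$ such that the validity of $\Phi_{i+1}$ implies that of $\Phi_i$, decide whether an odd number of them is valid.

Append invalid formulas so that $m=2^\ell$, and read $y$ as a number in $[m]$. Let $\Psi(y)$ be equivalent to $\Phi_{2y-1}$, and $\Phi(y)$ to $\Phi_{2y}$. The number of valid formulas is odd iff for some $y$ the first is valid and the second is not. Now apply Lemma 4.7 with two contexts.

Finally, for uniform $P$ and $\alpha=1$, the $\alpha$-partial explanations are exactly the explanations. $\square$

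**Theorem 4.9** *Fix an integer $p\ge1$. With at most $(\log n)^p$ contexts, Explanation Existence is complete for $\beta_{p+1}\mathrm D_2^P$, and for $\beta_{p+1}\mathrm D^P$ in the binary case.*

**Proof.** By Theorem 4.5, an explanation can be guessed with $O(k\log n)=O((\log n)^{p+1})$ bits. It can then be verified in $\mathrm D_2^P$.

Conversely, let a language in $\beta_{p+1}\mathrm D_2^P$ be given by $D$ and $d$. By padding $y$, we may assume $d\ge2$. On input $z$, let $\lambda=\lceil\log|z|\rceil\ge1$. Compute QBFs such that $(z,y)\in D$ iff $\Psi(y)$ is valid and $\Phi(y)$ is not. Apply Lemma 4.7 with $\ell=d\lambda$ and $k=\lambda^p+1$. This takes polynomial time, and $n>2^\ell$ gives $(\log n)^p\ge(2\lambda)^p\ge k$. $\square$

### 4.3 PARTIAL EXPLANATION

To locate problems in the Boolean hierarchy, we use the mind-change technique [2, 13, 14], applied to patterns.

The *frame* of an instance consists of $X$, the values $x_j$, and, where present, $x$, $P$, and $\alpha$. A frame and a pattern together determine the answer. Write $I\supseteq I'$ iff $I_j\supseteq I_j'$ for all $j$. An *alternating chain* of length $m$ for a frame is a sequence of patterns
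$$I^0\supseteq I^1\supseteq\dots\supseteq I^m$$
such that all sets are idle in $I^0$, and the answer in $I^i$ is yes iff $i$ is odd. The answer in $I^0$ is always no.

**Lemma 4.10** *Consider Explanation Existence, Partial Explanation, or $\alpha$-Partial Explanation, restricted to at most $k$ contexts and possibly to at most $r$ known candidates, where $k$ and $r$ are fixed. Call a frame admissible iff it meets these restrictions.*

*(a) If some admissible frame with binary candidates has an alternating chain of length $m$, then the problem is $\mathrm{BH}_m(\Sigma_2^P)$-hard.*

*(b) If no admissible frame has an alternating chain longer than $m$, then the problem is in $\mathrm{BH}_m(\Sigma_2^P)$.*

*The same holds with NP for binary models.*

**Proof.** (a) Let $L_1\supseteq\dots\supseteq L_m$ be in $\Sigma_2^P$. Given $z$, compute closed QBFs $\Phi_i$ such that $\Phi_i$ is valid iff $z\in L_i$. For each $i\in[m]$, take the rules for $I^i$ from the proof of Theorem 4.4, and conjoin $\Phi_i$ to their formulas. Apply Lemma 4.3 to all these rules together. If $z$ lies in exactly $t$ of the $L_i$, then the resulting model has the pattern $I^0\cap\dots\cap I^t=I^t$. So the answer is yes iff $t$ is odd.

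(b) By Theorem 4.5, the answer in a pattern depends only on its sets of size at most $k$, and can be computed from them in polynomial time. Call a pattern *small* iff each of its families is generated under union by sets of size at most $k$. Small patterns have descriptions of polynomial size. From these, membership of a set and inclusion between patterns can be decided in polynomial time.

Let $I^*$ be generated by the sets of size at most $k$ that are idle in the given model. It agrees with the pattern of the model on all sets of size at most $k$, and so gives the correct answer.

Let $L_i$ be the set of instances that have an alternating chain of small patterns $I^0\supseteq\dots\supseteq I^i$ with $I^i\supseteq I^*$. The last condition says that every set of size at most $k$ outside $I^i_j$ is a weak cause under $u_j$. This is a conjunction of polynomially many $\Sigma_2^P$ statements, so $L_i\in\Sigma_2^P$. Moreover, $L_1\supseteq L_2\supseteq\cdots$ and $L_{m+1}=\emptyset$.

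Take a longest such chain for the instance, of length $t\ge0$. Then $I^t$ and $I^*$ give the same answer, since otherwise we could append $I^*$. Hence the answer is yes iff $t$ is odd. $\square$

**Theorem 4.11** *Fix $k\ge2$. With at most $k$ contexts, Partial Explanation and $\alpha$-Partial Explanation are complete for $\mathrm{BH}_{2k-2}(\Sigma_2^P)$, and for $\mathrm{BH}_{2k-2}(\mathrm{NP})$ in the binary case.*

**Proof.** For a pattern $I$, let $G(I)$ be the set of contexts in which $X=x$ is true and $X$ is not idle. This set can only grow along a chain. It determines $\mathcal C^*$, the conditional probability, and EX2 and EX4 relative to $\mathcal C^*$.

While $G$ stays the same, removing idle sets can only make EX3 fail. So each change from no to yes strictly enlarges $G$. A yes requires a context in which $X=x$ is false, so $|G|\le k-1$. Hence there are at most $k-1$ such changes, and alternating chains have length at most $2k-2$.

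For a chain of this length, let $X=\{A,H\}$, and let $x$ assign $0$ to both variables. Both are $0$ in all contexts, except that $H=1$ in context $k$. Let $P$ be uniform and $\alpha=1/k$. In context $k$, all sets remain idle throughout. In context $j<k$, the idle sets are

- all sets, up to step $2j-2$;
- $\emptyset$ and $\{H\}$, at step $2j-1$;
- only $\emptyset$, from step $2j$ on.

At steps $2j-1$ and $2j$, we have $\mathcal C^*=\{1,\dots,j,k\}$, and the conditional probability is $j/(k-1)\ge\alpha$. At step $2j-1$, the set $\{A\}$ is idle in context $k$ and $\{H\}$ is idle in context $j$. So EX3 holds, and the answer is yes. At step $2j$, the conjunct $H=0$ satisfies EX2 relative to $\mathcal C^*$, and the answer is no. Lemma 4.10 completes the proof. $\square$

### 4.4 KNOWN VARIABLES

**Theorem 4.12** *Fix $k\ge2$ and $r\ge0$. With at most $k$ contexts and at most $r$ known candidates, Explanation Existence is complete for $\mathrm{BH}_{2\rho(k,r)+1}(\Sigma_2^P)$, and for $\mathrm{BH}_{2\rho(k,r)+1}(\mathrm{NP})$ in the binary case.*

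**Proof.** Write $\rho=\rho(k,r)$. By Lemma 4.10, it suffices to show that no alternating chain is longer than $2\rho+1$, and that a frame with binary candidates attains this length.

*From chains to colorings.* Take an alternating chain, and identify $K$ with a subset of $[r]$. For a nonempty $R\subseteq K$, consider the last pattern of the chain in which $R$ is not settled. Let $c(R)$ be a context in which $R$ is idle in that pattern. Color all other subsets of $[r]$ arbitrarily. Since the patterns decrease, we have:

> $(*)$ In every pattern of the chain in which $R$ is not settled, $R$ is idle in context $c(R)$.

Let $I\supseteq I'$ be consecutive patterns with the answers yes and no, and let $S=s$ be an explanation in $I$. It is still adequate in $I'$. By Lemma 4.1, $S$ contains a set that is settled in $I'$. Let $T$ be a minimal one. Then $T$ is nonempty, and by Lemma 4.1 no subset of $T$ is settled in $I$. We show that $T$ is regular.

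For R1, note that no proper subset of $T$ is settled in $I'$. By $(*)$, those of color $j$ belong to $I_j'$, and hence so does their union. Since $T\notin I_j'$, this union is not $T$.

For R2, take the injection $\iota$ from the proof of Theorem 4.5 for $S=s$ in $I$, and restrict it to $T$. Let $t\in T$. As $t$ is known, the whole conjunction $S=s$ is true in context $\iota(t)$. Thus
$$S\setminus\{t\}\in I_{\iota(t)}\quad\text{and}\quad S\notin I_{\iota(t)}.$$
Suppose that $t\in R\subseteq T$ and $c(R)=\iota(t)$. By $(*)$, we have $R\in I_{\iota(t)}$. Then $S=R\cup(S\setminus\{t\})$ belongs to $I_{\iota(t)}$, a contradiction.

The set $T$ becomes settled exactly at this step. So different changes from yes to no yield different regular sets. There are at most $\rho$ such changes, and the chain has length at most $2\rho+1$.

*From colorings to chains.* Let $c$ be a coloring with regular sets $T_1,\dots,T_\rho$, listed in order of nonincreasing size. Let $\iota_i$ be the injection that R2 provides for $T_i$. By R1, for each color $j$ we can choose $t_{i,j}\in T_i$ that lies in no proper subset of $T_i$ of color $j$.

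The candidates are the elements of $K=[r]$, which are $0$ in all contexts, and $H_0,H_1,\dots,H_\rho$. For $i\ge1$, let $H_i$ be $0$ in the contexts of $\iota_i(T_i)$ and $1$ elsewhere. This variable is unknown, since $\iota_i(T_i)$ is nonempty and, by R2, does not contain $c(T_i)$. Let $H_0$ be $0$ in context $1$ and $1$ elsewhere.

Starting with no rules, add the following ones, for $i=1,\dots,\rho$:

- at step $2i-1$, the rules $(\iota_i(t),\,t,\,T_i\cup\{H_i\})$ for all $t\in T_i$;
- at step $2i$, the rules $(j,\,t_{i,j},\,T_i)$ for all $j\in[k]$.

At step $2\rho+1$, add the rule $(1,H_0,\{H_0\})$. By Lemmas 4.2 and 4.3, this defines a decreasing sequence of patterns.

We first determine the settled sets. The set $T_i$ is settled from step $2i$ on. Conversely, let $R$ be settled. Then some rule fires on $R$ in context $c(R)$.

- It is not the rule for $H_0$, since $R\subseteq K$.
- It is not a rule of step $2i-1$. That would give $t\in R\subseteq T_i$ with $c(R)=\iota_i(t)$, contrary to R2.
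- So it is a rule of some step $2i$. Then $t_{i,c(R)}\in R\subseteq T_i$, which forces $R=T_i$.

Hence, for $0\le i\le\rho$, the settled sets at steps $2i$ and $2i+1$ are exactly $T_1,\dots,T_i$. We now check the answers with Lemma 4.1.

At step $2i-1$, where $1\le i\le\rho$, consider $T_i\cup\{H_i\}$ with all values $0$. This conjunction is true exactly in the contexts $\iota_i(t)$, and a rule fires on it in each of them. So it is adequate. By the order of the list, it contains none of $T_1,\dots,T_{i-1}$. The answer is yes.

At step $2i$, let $S=s$ be adequate. If $S\subseteq K$, then $S$ is settled. Otherwise $S$ contains some $H_h$. Some rule fires on $S$, so $1\le h\le i$, and only rules of step $2h-1$ can fire on $S$. Thus $S\subseteq T_h\cup\{H_h\}$, and $S=s$ is true in some context of $\iota_h(T_h)$. It follows that all values in $s$ are $0$, and that $S=s$ is true in every context $\iota_h(t)$.

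Since $\iota_h$ is injective, the only rule that can fire on $S$ in context $\iota_h(t)$ requires $t\in S$. Hence $S$ contains the settled set $T_h$. In both cases $S$ contains a settled set, so the answer is no.

At step $2\rho+1$, the conjunct $H_0=0$ is an explanation. The chain is therefore alternating. $\square$

**Theorem 4.13** *Fix $r\ge0$. With at most $r$ known candidates and any number of listed contexts, Explanation Existence is complete for $\mathrm{BH}_{2^{r+1}-1}(\Sigma_2^P)$, and for $\mathrm{BH}_{2^{r+1}-1}(\mathrm{NP})$ in the binary case.*

**Proof.** Hardness follows from Theorem 4.12 and Proposition 3.1(c).

For membership, let $T\subseteq K$. Let $g(T)$ say that some subset of $T$ is settled. Let $h(T)$ say that some adequate conjunction has all its known variables in $T$. As the contexts are listed, both statements are in $\Sigma_2^P$. By Lemma 4.1, an explanation exists iff $h(T)\wedge\neg g(T)$ holds for some $T$.

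Since $g(\emptyset)$ is false, the answer is a Boolean function $f$ of at most $m=2^{r+1}-1$ statements in $\Sigma_2^P$, and $f(0,\dots,0)=0$. Let $L_i$ contain the instances for which there are bit vectors $0=v_0<\dots<v_i$, in the componentwise order, such that $f$ alternates along them and every statement marked $1$ in $v_i$ is true. Then $L_i\in\Sigma_2^P$, the $L_i$ decrease, and $L_{m+1}=\emptyset$. As in Lemma 4.10(b), the answer is yes iff the instance lies in an odd number of the $L_i$. $\square$

### 4.5 THE UPDATED DEFINITION

**Theorem 4.14** *Under the updated definition of weak cause, explanations relative to two contexts can be arbitrarily long, and Explanation Existence with two contexts is $\Sigma_3^P$-complete. Both statements hold also for binary models.*

The proof is in Appendix A.3.

## 5 RELATED WORK AND CONCLUSION

The closest work is that of Eiter and Lukasiewicz [6], whose classification we refine. Their tractable cases [7] restrict the causal graph, whereas we restrict the epistemic state and leave the model arbitrary.

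That actual causes are single conjuncts is due to Eiter and Lukasiewicz [5] and, independently, Hopkins [11]. Halpern and Pearl [10] point out that explanations need not be. Theorem 4.5 says by how much they can fail to be. Its counting step resembles the familiar argument that a minimal transversal of a hypergraph has at most as many vertices as there are edges. Adequacy, however, is not preserved under adding conjuncts, and Lemma 4.2 takes the place of that monotonicity.

In Lemma 4.3, the simulation of a universal quantifier by resetting three-valued variables is taken from [5, 6]. The description of union-closed families by rules is the dual of the usual description of closure systems by implications.

For the updated definition, Halpern [8] showed that actual causes can have several conjuncts. Aleksandrowicz, Chockler, Halpern, and Ivrii [1] proved that recognizing actual causes is $\mathrm D_2^P$-complete. Theorem 4.14 uses their observation that the subsets of $W$ supply a universal quantifier even in binary models. Complexity results are also available for explanations of image classifiers [4], which rest on a different definition of explanation.

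Some questions remain. We have no closed form for $\rho(k,r)$ when $k\ge4$. For triples, R1 requires the three pairs to have distinct colors, so rainbow triangles enter the count. Also, our lower bounds use primitive events but equations with many parents. We do not know which levels of the Boolean hierarchy are reached when, in addition, the number of parents is bounded.

## A APPENDIX: DEFERRED PROOFS

### A.1 PROOF OF LEMMA 4.3

By renaming and adding dummy variables, we may assume that all rules use the same tuples $q$, $a$, and $b=(b_1,\dots,b_m)$. There is one exogenous variable $J$ with domain $[k]$, and $u_j$ sets $J=j$. The endogenous variables are

- the candidates $X$,
- one selector $E_\pi$ for each rule $\pi$,
- the variables in $q$, $a$, and $b$, and
- an output $Y$.

The $b_i$ have domain $\{0,1,2\}$, and all others have domain $\{0,1\}$.

Each $A\in X$ is given by $F_A=x_J(A)$. Let $\delta_A$ abbreviate the truth value of $A\ne x_J(A)$. The selectors and the variables in $q$ and $a$ have the constant function $0$.

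A rule $\pi=(j,A,\exists a\forall b\,\gamma)$ is *active* iff $J=j$, $E_\pi=1$, and all other selectors are $0$. If no rule is active, then all $b_i$ are $0$ and $Y=1$. If $\pi$ is active, then $F_{b_i}=1+\delta_A$ for all $i$, and $Y=1$ iff one of the following holds:

1. $\delta_A=0$, $b\in\{0,1\}^m$, $\gamma(q,a,b)$ is true, and every $A'\in X$ has $q_{A'}=1$ or $\delta_{A'}=1$;
2. $\delta_A=1$, and some $b_i$ differs from $2$.

Let $\phi$ be $Y=1$. Without interventions no rule is active, so (i) holds, and the actual value of each $b_i$ is $0$. The model is binary if $m=0$. It remains to prove (ii). Let $s=S(u_j)$.

Suppose that $\pi=(j,A,\exists a\forall b\,\gamma)$ fires on $S$, by way of a set $Q$ and a value $a^*$ of $a$. Let $W$ contain all endogenous variables except $Y$, the $b_i$, and those in $S$. Let $w$ activate $\pi$, set $q$ to the code of $Q$, set $a$ to $a^*$, and flip every variable of $X\setminus S$. Let $\bar s$ be $s$ with $A$ flipped.

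Under $\bar sw$, we have $\delta_A=1$ and all $b_i=2$, so $Y=0$. In AC2(b), either $Y$ is reset to $1$, or each $b_i$ is $1$ or reset to $0$. In the latter case, condition 1 holds because $S\subseteq Q$. So $S$ is not idle.

Conversely, let $(W,w,\bar s)$ be a witness for $S$ under $u_j$. Then $Y=1$ under $sw$ and $Y=0$ under $\bar sw$, so $Y\notin W$. Apart from $Y$, the $b_i$, and the variables in $S$, all variables have the same values under both interventions, since they have no endogenous parents. Some rule $\pi=(j,A,\exists a\forall b\,\gamma)$ is active under $\bar sw$, and hence under both.

In passing from $sw$ to $\bar sw$, no $\delta_{A'}$ decreases. If $\delta_A$ did not change, then $b$ would not change, and whichever of conditions 1 and 2 holds under $sw$ would still hold under $\bar sw$. So $\delta_A$ changes from $0$ to $1$, and $A\in S$.

It follows that condition 1 holds under $sw$, while all $b_i$ are $2$ under $\bar sw$. Thus no $b_i$ is in $W$, and all $b_i$ are $1$ under $sw$. Resetting subsets of the $b_i$ now produces every $b\in\{0,1\}^m$, and leaves $q$, $a$, and the $\delta_{A'}$ unchanged. By AC2(b), condition 1 holds for each such $b$.

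Hence $\forall b\,\gamma(q,a,b)$ is true. Moreover, each $A'\in S$ has $\delta_{A'}=0$ under $sw$, and so $q_{A'}=1$. Therefore $\pi$ fires on $S$, by way of the set encoded by $q$. $\square$

### A.2 PROOF OF PROPOSITION 3.1

(a) By R2, the color $c(T)$ is not in the range of $\iota$. So regular sets have at most $k-1$ elements, which gives the upper bound.

For the lower bound, split $[r]$ into $k-1$ blocks of size at least $\lfloor r/(k-1)\rfloor$. Color a set by the least index of a block that it misses, and by $k$ if it misses none. Let $T$ contain exactly one element from each block. No proper subset of $T$ has color $k$, and those of color $j<k$ all miss block $j$. This gives R1. For R2, let $\iota(t)$ be the index of the block of $t$.

(b) For $k\ge2$, every singleton is regular, so $\rho(2,r)=r$ by (a).

Let $k=3$. By R1, a regular pair $\{t,t'\}$ has $c(\{t\})\ne c(\{t'\})$. The number of such pairs is largest when the three colors split $[r]$ as evenly as possible, and it is then $\lfloor r^2/3\rfloor$. All these pairs become regular if each receives the third color, with $\iota(t)=c(\{t'\})$ and $\iota(t')=c(\{t\})$.

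(c) If two distinct sets of size $\lceil r/2\rceil$ have the same color, then their union violates R1. This proves necessity.

For sufficiency, partition the subsets of $[r]$ into $\binom r{\lceil r/2\rceil}$ chains, which is possible by the theorems of Sperner and Dilworth. Use one color for each chain. The union of a chain of proper subsets of $T$ is a proper subset of $T$, so R1 holds. At least $r$ colors are unused, and any injection into them satisfies R2. $\square$

### A.3 PROOF OF THEOREM 4.14

Weak causality under the updated definition is in $\Sigma_2^P$ [1, Theorem 4.1]. So EX2 is in $\Sigma_2^P$ and EX3 is in $\Pi_2^P$, and guessing the explanation gives membership in $\Sigma_3^P$.

For hardness, let $\Phi(y)=\exists a\forall b\,\gamma(y,a,b)$, where $y=(y_1,\dots,y_m)$ and $m\ge1$. It is $\Sigma_3^P$-hard to decide whether $\Phi(y)$ is invalid for some $y$.

There is one exogenous variable $J\in\{1,2\}$, which gives the contexts $u_1$ and $u_2$. All endogenous variables are binary:

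- For each variable $v$ in $y$ or $a$, there are two *switches* $v^0$ and $v^1$ with the constant function $0$. The model is *armed* iff exactly one switch of each pair is $1$. The switches then encode values of $y$ and $a$.
- The variables in $b$ have the constant function $0$.
- For $i\in[m]$ and $e\in\{0,1\}$, the variable $A_i^e$ is $1$ iff the model is armed. Let $T_y=\{A_1^{y_1},\dots,A_m^{y_m}\}$.
- $H=J-1$.
- $Y=0$ iff the model is armed, with encoded values $y$ and $a$, and one of the following holds:
  1. some variable in $T_y$ is $1$, and all variables in $b$ are $1$;
  2. all variables in $T_y$ are $0$, $J=2$, and $\gamma(y,a,b)$ is false.

Let $\phi$ be $Y=1$, and let $X$ consist of $H$ and all $A_i^e$. In both contexts the model is unarmed, so $\phi$ holds. The $A_i^e$ are known to be $0$, and $H$ is unknown.

*Claim.* A set $S\subseteq X$ is a weak cause under $u_1$ iff it contains some $T_y$. It is a weak cause under $u_2$ iff it contains some $T_y$ such that $\Phi(y)$ is valid.

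For sufficiency, let $T_y\subseteq S$. In context $u_2$, choose $a$ with $\forall b\,\gamma(y,a,b)$, and in $u_1$ choose any $a$. Let $W$ consist of the switches that encode $y$ and $a$, and the variables in $b$. Let $w$ and $\bar s$ set all their variables to $1$. Then condition 1 holds, which gives AC2(a).

In AC2(b), if $W'$ omits a switch of $W$, then the model is unarmed. Otherwise it encodes $y$ and $a$, all of $T_y$ is $0$, and conditions 1 and 2 both fail. In either case $Y=1$, whether or not $Y$ is reset.

For necessity, let $(W,w,\bar s)$ be a witness, and let $s$ be the actual value of $S$. As before, $Y\notin W$. Under $\bar sw$, the model is armed with some $y$ and $a$, and condition 1 or 2 holds. Passing to $sw$ changes only $Y$ and variables in $S$, and sets each $A_i^e\in S$ to $0$. Condition 2 would survive this change, contrary to AC2(b). So condition 1 holds under $\bar sw$, and $w$ sets all of $b$ to $1$.

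If some $A\in T_y$ were not in $S$, then $W'=W\setminus\{A\}$ would give $A=1$ and $Y=0$, contrary to AC2(b). Hence $T_y\subseteq S$. Dropping subsets of $b$ from $W$ now produces every value of $b$, and condition 2 must fail for each. In context $u_2$, this means that $\forall b\,\gamma(y,a,b)$ is true. The claim is proved.

By the claim, every adequate conjunction contains some $T_y$, and $T_y$ is settled iff $\Phi(y)$ is valid. Lemma 4.1 does not depend on the definition of weak cause. So if $\Phi(y)$ is valid for all $y$, there is no explanation.

If $\Phi(y)$ is invalid for some $y$, consider $T_y\cup\{H\}$ with all values $0$. This conjunction is true only in $u_1$, where it is a weak cause. Its subset $T_y$ is idle under $u_2$, and its other proper subsets are idle under $u_1$. So it is an explanation, of length $m+1$. $\square$
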